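\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mg}{{\tt mg}}
\newcommand{\UC}{\mathrm{UC}}

\begin{document}
\title{Controlling Elections by Adding or Deleting Votes or Candidates: Complete Problems for W[2], W[3], \dots, and W[P]}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Control Problems for W[2], W[3], \dots, and W[P]}
\institute{}
\maketitle

\begin{abstract}
An election consists of candidates and votes. A control problem asks whether the chair can make a given candidate win (constructive control) or lose (destructive control) by adding or deleting at most $\ell$ votes or candidates.
With parameter $\ell$, many such problems are W[2]-hard, but hardness alone does not tell which rule is harder to control.
We determine the exact classes for several standard rules and find every level of the W-hierarchy above W[1].
In the unique-winner model, all four constructive Borda problems are W[2]-complete, whereas constructive vote control for maximin is W[3]-complete.
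We also prove that 0/1 integer programming with arbitrary integer coefficients is W[2]-complete with the number of ones as parameter. Hence constructive vote control under any scoring vector reduces to Borda control.
For the $j$ times iterated uncovered set, in the co-winner model and with a given order for breaking pairwise ties, destructive vote control is W[$2j$]-complete and constructive vote control is W[$2j+1$]-complete.
For instant runoff with a given tie-breaking order, vote control and the margin of victory are W[P]-complete, even if every vote ranks at most two candidates.
Finally, unique-winner plurality control by adding candidates is W[3]-hard in the constructive case. Its destructive case and {\sc MaxCover} are complete for the majority-gate class W[2](Maj).
\end{abstract}

\section{Introduction}
A voting rule turns individual preferences into a collective decision, and the organizer of the vote may try to steer this decision by changing who takes part.
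Bartholdi et al.~\cite{BTT} proposed to measure the protection against such \emph{control} by the complexity of the organizer's task, and Hemaspaandra et al.~\cite{HHR} added the destructive model.
Since a chair can rarely make many changes, a natural parameter is the number $\ell$ of changes.
We use the customary names: CC and DC denote constructive and destructive control, and the suffixes AV, DV, AC, and DC denote adding or deleting votes or candidates.

For the Borda rule, Liu and Zhu~\cite{LZ13} proved that CCAV is W[2]-hard. Zhou, Wang, and Guo~\cite{ZWG}, whose paper is our starting point, proved the same for CCDV, CCAC, and CCDC.
Hardness for W[1] or W[2] is also known for control under plurality~\cite{LFZL}, maximin~\cite{LZ10,LZ13}, and Bucklin voting~\cite{EFRS}.
These results make very different rules look alike.
They leave open whether Borda control reduces back to {\sc Dominating Set}, and whether another rule is harder to control than Borda.
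W[2]-completeness is known in some cases where one operation changes each relevant quantity by at most one, such as vote deletion in approval and Condorcet elections~\cite{LFZL} and candidate control in Copeland elections~\cite{BU}.
Under Borda, one operation changes many score differences by large amounts of both signs, and we know of no earlier proof of membership in W[2].
A similar gap exists for {\sc MaxCover}, which is winner determination for the approval-based Chamberlin--Courant rule. Skowron and Faliszewski~\cite{SF} placed it between W[2] and W[P] and left its exact complexity open.

A second line of work concerns top-truncated votes, which rank only a few candidates~\cite{ML}.
Zhou et al.~\cite{ZWG} showed that votes of bounded length make Borda vote control fixed-parameter tractable.
This raises the question of whether short ballots help the chair under instant runoff, where they are common in practice. For complete votes, computing its margin of victory is NP-hard~\cite{Xia}.

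{\bf Our results:}
We show that control problems for standard rules are complete for different classes, and that every class W[$h$] with $h\geq2$ occurs. Table~\ref{tab} gives an overview.
Borda control is equivalent to {\sc Dominating Set} under parameterized reductions, and no scoring vector makes constructive vote control harder, even with weighted voters.
In contrast, unless W[2]${}={}$W[3], neither CCAV for maximin nor CCAC for plurality reduces to Borda control.
Each iteration of the uncovered set raises the complexity by exactly two levels, and instant runoff reaches W[P] with ballots of length two.
We also show that {\sc MaxCover} is complete for the class W[2](Maj) of Fellows et al.~\cite{FFHMR}.
We are not aware of an earlier control problem shown complete for W[$h$] with $h\geq3$ or for W[P]. Natural complete problems for W[3] and W[4] are scarce in any area~\cite{BFS,CZ}.

\begin{table}[t]
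\centering
\caption{Results with respect to the number $\ell$ of operations. The iterated uncovered sets $\UC^j$ use the co-winner model, and the other rules use the unique-winner model. For $\UC^j$ and instant runoff, a tie-breaking order is part of the input. The hardness in the first row is due to~\cite{LZ13,ZWG}.}
\label{tab}
\begin{tabular}{llll}
\hline
Rule & Problems & Complexity & \\
\hline
\multicolumn{4}{c}{Complete votes}\\
\hline
Borda & CCAV, CCDV, CCAC, CCDC & W[2]-complete & Thm.~\ref{thm:borda}\\
Any scoring vector & CCAV, CCDV & in W[2] & Thm.~\ref{thm:borda}\\
Maximin & DCAV, DCDV & W[2]-complete & Thm.~\ref{thm:maximin}\\
Maximin & CCAV, CCDV & W[3]-complete & Thm.~\ref{thm:maximin}\\
$\UC^j$ & DCAV, DCDV & W[$2j$]-complete & Thm.~\ref{thm:uc}\\
$\UC^j$ & CCAV, CCDV & W[$2j+1$]-complete & Thm.~\ref{thm:uc}\\
$\UC^\infty$ & CCAV, CCDV, DCAV, DCDV & W[P]-complete & Thm.~\ref{thm:uc}\\
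Plurality & CCAC & W[3]-hard & Thm.~\ref{thm:plur}\\
Plurality & DCAC & W[2](Maj)-complete & Thm.~\ref{thm:maj}\\
\hline
\multicolumn{4}{c}{$t$-truncated votes, $t\geq2$}\\
\hline
Borda variants & CCAV, CCDV, CCAC, CCDC & in W[2] & Thm.~\ref{thm:trunc}\\
Instant runoff & CCAV, CCDV, DCAV, DCDV & W[P]-complete & Thm.~\ref{thm:irv}\\
\hline
\end{tabular}
\end{table}

The upper bounds rest on the squaring trick of Abboud, Lewi, and Williams~\cite{ALW}, who used it to put $k$-SUM with numbers up to $n^{2k}$ into W[1] and to remove node weights from {\sc Dominating Set}. Lemma~\ref{lem:cells} restates their construction as a partition.
They guess one part of the partition in order to satisfy one equation. We forbid parts instead, which handles unboundedly many constraints at once.
For long numbers we combine this with a known passage from inequalities to equations~\cite{NLZ,VW} and with a prime that is guessed together with the solution.
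The lower bounds use McGarvey's construction~\cite{McG}. Simulations of circuits by elimination procedures also occur in work on winner determination~\cite{BF,CLPS}.

\section{Preliminaries}
An election is a pair $(C,V)$ of a set of $m$ candidates and a multiset of $n$ votes.
We write $[P]$ for the number that is $1$ if $P$ holds and $0$ otherwise.

\subsection{Complete Votes and Top-Truncated Votes}
A \emph{complete} vote is a linear order of $C$.
A \emph{top-truncated} vote $v$ is a linear order of a subset of $C$ of size $|v|$. It is \emph{$t$-truncated} if $|v|\leq t$.
For complete votes, the \emph{margin} $\mg(a,b)$ is the number of votes with $a>b$ minus the number with $b>a$. All margins have the parity of $n$.

\subsection{Voting Rules}
\begin{itemize}
\item Under an integer \emph{scoring vector} $\langle\alpha_1,\dots,\alpha_m\rangle$, position $i$ of a vote earns $\alpha_i$ points, and the highest total wins. \emph{Borda} has $\alpha_i=m-i$, and \emph{plurality} has $\alpha_i=[i=1]$.
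\item Borda has three variants for a truncated vote $v$~\cite{ML,ZWG}. Position $i$ earns $m-i$ under ${\tt Borda}_\uparrow$ and ${\tt Borda}_{av}$, and $|v|-i+1$ under ${\tt Borda}_\downarrow$. An unranked candidate earns $(m-|v|-1)/2$ under ${\tt Borda}_{av}$ and $0$ otherwise.
\item \emph{Maximin} elects the candidates $c$ with the smallest worst defeat $w(c)=\max_{d\neq c}\mg(d,c)$.
\item In the majority tournament, $a$ \emph{beats} $b$, written $a\to b$, if $\mg(a,b)>0$. Pairwise ties are broken by a given order of $C$. A vertex of a tournament is \emph{uncovered} if it reaches every other vertex in at most two steps~\cite{Miller}. The \emph{iterated uncovered sets}~\cite{Laslier} start with $\UC^0=C$, and $\UC^j$ is the set of uncovered vertices of the tournament induced by $\UC^{j-1}$. Finally, $\UC^\infty=\bigcap_j\UC^j$.
\item \emph{Instant runoff} proceeds in rounds. Each vote counts for its highest remaining ranked candidate, if there is one. A candidate with the lowest tally is eliminated, with ties broken by a given order. The last candidate wins.
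\end{itemize}
Under $\UC^j$, ``$p$ wins'' means $p\in\UC^j$. Under the other rules it means that $p$ is the unique winner.

\subsection{Problem Definitions}
For each rule we consider the following problems, always with parameter $\ell$.
\begin{quote}
{\bf Constructive Control by Adding or Deleting Votes} (CCAV, CCDV)\\
{\bf Input}: An election $(C,V)$, a candidate $p\in C$, an integer $\ell$, and for CCAV a further multiset $V^*$ of votes.\\
{\bf Question}: Does $p$ win after some addition of at most $\ell$ votes of $V^*$ (CCAV), or some deletion of at most $\ell$ votes of $V$ (CCDV)?
\end{quote}
\begin{quote}
{\bf Constructive Control by Adding or Deleting Candidates} (CCAC, CCDC)\\
{\bf Input}: Disjoint candidate sets $C$ and $C^*$, with $C^*=\emptyset$ for CCDC, votes over $C\cup C^*$, a candidate $p\in C$, and an integer $\ell$.\\
{\bf Question}: Does $p$ win after some addition of at most $\ell$ candidates of $C^*$ to $C$ (CCAC), or some deletion of at most $\ell$ candidates of $C\setminus\{p\}$ (CCDC)?
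\end{quote}
Votes are restricted to the participating candidates before they are counted.
The destructive versions ask whether $p$ can be kept from winning.
We need two more problems, both with parameter $k$.
\begin{quote}
{\sc Sparse Integer Programming}\\
{\bf Input}: An integer matrix $A$ and an integer vector $b$, both in binary, and an integer $k$.\\
{\bf Question}: Is there a 0/1 vector $x$ with at most $k$ ones and $Ax\leq b$?
\end{quote}
\begin{quote}
{\sc MaxCover}\\
{\bf Input}: A list $\mathcal F$ of subsets of a set $U$, and integers $k$ and $T$.\\
{\bf Question}: Does some $X\subseteq U$ with $|X|\leq k$ meet at least $T$ members of $\mathcal F$?
\end{quote}
This is the committee form of {\sc MaxCover}. Exchanging the roles of sets and elements gives the covering form.

\subsection{Parameterized Complexity}
FPT time means time $f(k)\cdot|\mathcal I|^{O(1)}$ on input $\mathcal I$, with $f$ computable. All reductions are parameterized many-one reductions.
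\emph{Weighted satisfiability} asks whether a circuit accepts an assignment with exactly $k$ true variables.
A gate is \emph{small} if its fan-in is at most three, and \emph{large} otherwise. The \emph{weft} of a circuit is the maximum number of large gates on a path.
W[$h$] consists of the problems that reduce to weighted satisfiability of Boolean circuits of bounded depth and weft at most $h$.
W[P] consists of the problems solvable in FPT time with $f(k)\log|\mathcal I|$ nondeterministic bits.

The class W[2](Maj)~\cite{FFHMR} is defined like W[2], but with majority gates. We allow constants and parallel wires. A majority gate padded with constants tests any threshold on the number of its true inputs, and so includes AND and OR.

A \emph{$\Pi_h$ formula} has $h$ alternating layers of AND and OR gates with AND at the root. A \emph{$\Sigma_h$ formula} has OR at the root. Fan-in one is allowed.
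We use the following standard results.

\begin{proposition}[\cite{DF,FG}]\label{prop}
Let $h\geq2$. Weighted satisfiability is W[$h$]-complete for $\Pi_h$ formulas whose leaves are all positive literals if $h$ is even, and all negative literals if $h$ is odd. It is W[P]-complete for monotone circuits.
\end{proposition}

\section{Parameterized Complexity for Linear Tests}
A \emph{linear test} on a set $X\subseteq U$ is a condition $\sum_{u\in X}a(u)\in Z$, where the integers $a(u)$ are given in unary and $Z$ is a listed set of integers.
The sum has polynomially many possible values, so inequalities and congruences can be written as tests.
Any Boolean combination of two tests with coefficients $a$ and $a'$ is again a test. Indeed, for $N=2\sum_u|a(u)|+1$, the sum of $a+Na'$ over $X$ determines both sums.

A \emph{cell of width $r$} in a product $U_1\times\dots\times U_k$ is a subset defined by a conjunction of conditions, each given by a table on at most $r$ coordinates. A \emph{box} is a cell of width one.

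\begin{lemma}[after \cite{ALW}]\label{lem:cells}
Let $M\geq1$ and $a_i:U_i\to\{-M,\dots,M\}$ for $1\leq i\leq k$.
In time $f(k)\cdot(M+\sum_i|U_i|)^{O(1)}$, one can partition $U_1\times\dots\times U_k$ into labeled, possibly empty cells of width two, such that $\sum_ia_i(x_i)$ is the label of the cell containing $x$.
\end{lemma}
\begin{proof}
Let $B=\max(k,2)$, and let $D$ be least with $B^D>2M$.
Let $d_i(u)\in\{0,\dots,B-1\}^D$ be the vector of base-$B$ digits of $a_i(u)+M$.
Then $z(x)=\sum_id_i(x_i)$ lies in $\{0,\dots,B^2-1\}^D$.
For each $z$ in this set and each $k\times k$ integer matrix $G$ with $|G_{ij}|\leq DB^4$ and $\sum_{i,j}G_{ij}=0$, define the cell
\[
Q(z,G)=\{x:\ \langle k\,d_i(x_i)-z,\ k\,d_j(x_j)-z\rangle=G_{ij}\text{ for all }i,j\}.
\]
The inner products have absolute value at most $DB^4$ and sum to $k^2\|z(x)-z\|^2$.
So $x$ lies in exactly one cell, and this cell has $z=z(x)$. We label it $\sum_{e=0}^{D-1}z_eB^e-kM$.

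There are at most $B^{2D}(2DB^4+1)^{k^2}$ cells.
We have $B^D\leq2MB$, and $D^s\leq s^s2^D\leq4s^sM$ for $s=k^2$.
Hence the number of cells is at most $f(k)M^3$, and the tables of each cell are computable in polynomial time.\qed
\end{proof}

\begin{theorem}\label{thm:tests}
Fix $h\geq2$. Given $U$, $k$, and a $\Sigma_h$ formula whose leaves are linear tests, deciding whether some $X\subseteq U$ with $|X|\leq k$ satisfies the formula is in W[$h$] with respect to $k$.
\end{theorem}
\begin{proof}
After adding $k$ elements with all coefficients zero, we may require $|X|=k$.
Write the formula as $\bigvee_s\varphi_s$.
We use variables $y_{0,s}$ to choose a disjunct, and variables $y_{i,u}$ with $1\leq i\leq k$ to say that $u$ is the $i$-th element $x_i$ of $X$.
We ask for weight $k+1$ and require, by one clause for each $i\in\{0,\dots,k\}$, that some $y_{i,\cdot}$ is true. Then exactly one is true for each $i$.
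The clauses $\neg y_{i,u}\vee\neg y_{j,u}$ for $1\leq i<j\leq k$ make the $x_i$ distinct.

On such assignments, a cell of width two is a single AND of clauses with at most two literals, one clause for each forbidden table entry. Its complement is a single OR of small gates.
By Lemma~\ref{lem:cells}, a test is the OR of the cells on which it holds. It is also the AND of the complements of the cells on which it fails.
For each test, take the form whose top gate has the type of the parent of the test, and merge these two gates.

Each $\varphi_s$ had $h-1$ layers, so it now has $h$ layers above small gates. The first is an AND gate and the second consists of OR gates.
Add the literal $\neg y_{0,s}$ to each of these OR gates.
Finally, join these OR gates for all $s$, together with the clauses above, by one AND gate.
The circuit has bounded depth and weft at most $h$, and it is built in FPT time. It accepts exactly the encodings of pairs $(s,X)$ such that $X$ satisfies $\varphi_s$.\qed
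\end{proof}

For a system of inequalities, the coefficients need not be small.

\begin{theorem}\label{thm:ilp}
{\sc Sparse Integer Programming} is W[2]-complete with respect to $k$.
\end{theorem}
\begin{proof}
{\sc Dominating Set} is a special case, which gives hardness.
For membership, let there be $J$ rows, let all entries have absolute value below $2^L$, and let $X$ be the support of $x$.
For a row $\sum_{u\in X}a(u)\leq\beta$ and $0\leq j\leq L$, put
\[
S_j=\lfloor-\beta/2^j\rfloor+\sum_{u\in X}\lfloor a(u)/2^j\rfloor .
\]
There are at most $k+1$ summands, so $2S_{j+1}\leq S_j\leq2S_{j+1}+k+1$. Moreover $S_L\leq0$.
The row is violated if and only if $S_0\geq1$.
If some $S_j$ is positive, then so is $S_0$. If $S_0$ is positive, then the last positive $S_j$ has $j<L$ and is at most $k+1$.
Therefore $X$ is feasible if and only if all the numbers
\[
S_j-r\qquad(\text{all rows},\ 0\leq j<L,\ 1\leq r\leq k+1)
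\]
are nonzero.

There are $JL(k+1)$ such numbers, each of absolute value at most $2^{L+k+1}$.
If they are all nonzero, then at most $R=JL(k+1)(L+k+1)$ primes divide one of them.
So $X$ is feasible if and only if, for some $q$ among the first $R+1$ primes, all these numbers are nonzero modulo $q$.
These primes are polynomially bounded. After reducing the coefficients modulo $q$, each condition $S_j-r\not\equiv0\pmod q$ is thus a linear test.
We obtain a $\Sigma_2$ formula of polynomial size, and Theorem~\ref{thm:tests} applies.\qed
\end{proof}

\section{Parameterized Complexity for Complete Votes}
We begin with Borda, move up the hierarchy with rules based on margins, and end with plurality.

\begin{theorem}\label{thm:borda}
CCAV, CCDV, CCAC, and CCDC for Borda are W[2]-complete with respect to $\ell$.
CCAV and CCDV remain in W[2] if the input specifies an arbitrary scoring vector and integer vote weights, both in binary.
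\end{theorem}
\begin{proof}
The four Borda problems are W[2]-hard by~\cite{LZ13} and~\cite[Theorems 1--3]{ZWG}.

In vote control, every score is an affine function of the indicator vector of the added or deleted votes.
The conditions ${\tt score}(p)-{\tt score}(c)\geq1$ for $c\neq p$ form an instance of {\sc Sparse Integer Programming}, and Theorem~\ref{thm:ilp} applies.

In candidate control, the Borda score of a participant $c$ is the sum, over the other participants $d$, of the number of votes with $c>d$.
It is affine in the indicator vector of the added or deleted candidates, with coefficients of absolute value at most $n$.
So ``$c$ does not participate, or $p$ has a higher score than $c$'' is a linear test. Apply Theorem~\ref{thm:tests} to the conjunction of these tests.\qed
\end{proof}

For the next lower bounds, we put the source problem into a convenient form.
A \emph{quota} is a pair $(A,q)$ with $A\subseteq U$ and $1\leq q\leq k$. It is true for $X$ if $|X\cap A|\geq q$.
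A \emph{quota instance} asks whether some $k$-element set $X\subseteq U$ satisfies a monotone circuit $\Phi$ whose leaves are quotas. We assume that the root is an AND gate and that every gate has an input.
An OR of the variables in $A$ is the quota $(A,1)$, and an AND of their negations is the quota $(U\setminus A,k)$.
By Proposition~\ref{prop}, quota instances are thus W[$h$]-hard for $\Pi_{h-1}$ formulas, $h\geq2$, and W[P]-hard for circuits.

We may assume that $k$ is odd. Otherwise, add a new element $u^*$, increase $k$ by one, and add the conjunct $(\{u^*\},1)$, leaving the old quotas unchanged.
We then add three conjuncts $(U,k)$, called \emph{guards}.
New conjuncts are joined to the root through gates of fan-in one, so the number of layers is preserved.

A \emph{switch} on a candidate set $C$ consists of a quota, an ordered pair $(a,b)$ of candidates, and an odd threshold $\theta$. It is \emph{on} if $\mg(a,b)\geq\theta$.
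A vote \emph{supports} it if the vote has $a>b$, and \emph{opposes} it otherwise.

\begin{lemma}\label{lem:switch}
Let $k$ be odd. Consider switches, including the three guards, whose pairs are distinct edges of an undirected forest on $C$. Let $\mu$ be an antisymmetric function with even values on the remaining pairs. Let all numbers be given in unary.
In polynomial time, one can construct $V$ and $V^*$ with the following properties, both when an action adds at most $k$ votes of $V^*$ and when it deletes at most $k$ votes of $V$.
\begin{enumerate}
\item[(a)] After any action, each remaining pair has margin within $k$ of $\mu$. Each switch has margin within $2k$ of its threshold, and at most its threshold if its quota is $(U,k)$.
\item[(b)] For each $k$-set $X$, some action leaves on exactly the switches whose quotas are true for $X$.
\item[(c)] If all guards are on after an action, then there is a $k$-set $X$ such that exactly the switches whose quotas are true for $X$ are on.
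\end{enumerate}
\end{lemma}
\begin{proof}
Every orientation of a forest extends to a linear order. So for each $u\in U$ there is a vote $v_u$ that supports a switch with quota $(A,q)$ if and only if $u\in A$.
Let $\overleftarrow{v_u}$ be its reverse.
Put every $v_u$ into $V^*$, and put both $v_u$ and $\overleftarrow{v_u}$ into $V$. So far all margins are zero.

Next we add pairs of votes to $V$. Let $v$ rank $a$ immediately above $b$, and let $v'$ be the reverse of $v$ with $a$ and $b$ exchanged. Together they raise $\mg(a,b)$ by two and affect no other pair~\cite{McG}.
We use such pairs to give each switch the even margin $\theta+k-2q$, and each remaining pair the margin $\mu$. This yields (a).

We choose each $v$ as follows. Identify $a$ and $b$ in the forest. This creates at most one cycle, counting loops and double edges as cycles. Hence two of the three guards are neither loops nor parallel to each other.
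We can therefore let $v$ support the first of them and oppose the second. Then $v'$ supports the second.
Since $v_u$ supports all guards, the votes $\overleftarrow{v_u}$ are the only votes of $V$ that oppose all guards.

Adding $v_u$ and deleting $\overleftarrow{v_u}$ have the same effect on margins. Doing so for all $u$ in a $k$-set $X$ gives each switch the margin
\[
\theta+k-2q+(2|X\cap A|-k)=\theta+2(|X\cap A|-q),
\]
which proves (b).
A guard starts at $\theta-k$. To turn all guards on, an action needs $k$ operations, each raising the margins of all three guards. It is therefore of the form just considered, which proves (c).\qed
\end{proof}

\begin{theorem}\label{thm:maximin}
For maximin, CCAV and CCDV are W[3]-complete, and DCAV and DCDV are W[2]-complete, with respect to $\ell$.
\end{theorem}
\begin{proof}
Margins are affine in the indicator vector of the added or deleted votes, with coefficients $\pm1$. The statements that $p$ wins and that $p$ does not win are, respectively,
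\begin{gather*}
\bigvee_{s}\Big(\bigwedge_{e\neq p}\mg(e,p)\leq s\ \wedge\bigwedge_{c\neq p}\bigvee_{d\neq c}\mg(d,c)>s\Big),\\
\bigvee_{c,d\neq p}\ \bigwedge_{e\neq c}\mg(e,c)\leq\mg(d,p),
\end{gather*}
where $s$ ranges over the possible margins. Theorem~\ref{thm:tests} gives both upper bounds.
For hardness, we apply Lemma~\ref{lem:switch} with $\ell=k$ and put $K=4k$.

In the constructive case, take a quota instance $\Phi=\bigwedge_i\bigvee_j\lambda_{ij}$.
The candidates are $p$, $z$, all $c_i$, and all $d_{ij}$.
The quota $\lambda_{ij}$ gets the pair $(d_{ij},c_i)$ and the threshold $K+1$.
One extra switch has quota $(U,k)$, pair $(p,z)$, and threshold $1-K$.
Set $\mu(p,d_{ij})=\mu(d_{ij},z)=2K$, and $\mu=0$ on the other remaining pairs.
By (a), after any action,
\begin{gather*}
K-1\leq w(p)=\mg(z,p)<6k,\qquad w(c_i)=\max_j\mg(d_{ij},c_i),\\
w(z)\geq7k,\qquad w(d_{ij})\geq7k.
\end{gather*}

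\noindent``$\Longrightarrow$'': If $X$ satisfies $\Phi$, then the action from (b) gives $w(p)=K-1$ and $w(c_i)\geq K+1$ for all $i$. So $p$ wins.

\noindent``$\Longleftarrow$'': If $p$ wins, then $w(c_i)\geq w(p)+2\geq K+1$ for all $i$, because all margins have the same parity. So the switches that are on satisfy $\Phi$. In particular the guards are on, and (c) gives a $k$-set satisfying $\Phi$.

In the destructive case, take $\Phi=\bigwedge_i\lambda_i$ and candidates $p$, $z$, $c$, and all $d_i$.
The quota $\lambda_i$ gets the pair $(c,d_i)$ and the threshold $-K-1$.
The extra switch has quota $(U,k)$, pair $(z,p)$, and threshold $K+1$.
Set $\mu(p,d_i)=\mu(d_i,z)=2K$, and $\mu=0$ on the other remaining pairs.
Now $w(p)=\mg(z,p)\leq K+1$ and $w(c)=\max_i\mg(d_i,c)$, while $w(z)$ and all $w(d_i)$ are at least $7k$.
So $p$ fails to win if and only if $w(c)\leq w(p)$.
If $X$ satisfies $\Phi$, then (b) gives $w(c)\leq K+1=w(p)$.
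Conversely, $w(c)\leq w(p)$ implies that all $\lambda_i$ are on, and (c) gives a solution.\qed
\end{proof}

To reach the higher levels, we let each iteration of the uncovered set evaluate two layers of a circuit.
Call a monotone circuit \emph{normal} if its root is an AND gate, the inputs of AND gates are OR gates, the inputs of OR gates are AND gates or leaves, and each OR gate and each leaf feeds exactly one gate.
Every monotone circuit can be made normal in polynomial time: insert gates of fan-in one, then duplicate OR gates, then duplicate leaves.

\begin{lemma}\label{lem:tour}
Let $\Psi$ be a normal circuit with root $p$. In polynomial time, one can construct a tournament containing the nodes of $\Psi$, in which only the arcs between the leaves and the gates they feed are left open, such that the following holds.
Orient these arcs in any way, and call a leaf true if it beats its gate.
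Then $p\in\UC^\infty$ if and only if $\Psi$ is true. If $\Psi$ is a $\Pi_{2j}$ formula, the same holds for $\UC^j$.
\end{lemma}
\begin{proof}
Add at least two isolated dummy nodes, so that the number of nodes is odd and at least five. Order the nodes so that each gate comes after its inputs.
The vertices are the nodes, a helper $\eta_u$ for each node $u$, and one vertex $s$. The arcs are as follows.
\begin{enumerate}
\item Of two OR gates, the earlier beats the later. Of two nodes that are not OR gates, the later beats the earlier.
\item An OR gate is beaten by the AND gates and the true leaves among its inputs. It beats all other nodes that are not OR gates.
\item The helper $\eta_u$ is beaten by $u$ and, if $u$ is an AND gate, by the inputs of $u$. It beats all other nodes. The helpers form a regular tournament.
\item The vertex $s$ beats all helpers and is beaten by all nodes.
\end{enumerate}

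{\bf Claim.} Remove any set of AND gates. In the remaining tournament, every vertex other than an AND gate is uncovered. An AND gate $g$ is uncovered if and only if each input $c$ of $g$ is beaten by a remaining input of $c$.

{\bf Proof of Claim.} Each node beats at most two helpers. So $s$ reaches every node through a helper.
A helper $\eta$ reaches all other helpers in at most two steps by regularity, and it reaches $s$ through a dummy.
A node that beats $\eta$ beats at most one of the at least two helpers that $\eta$ beats. So $\eta$ reaches this node too.
A node $u$ beats $s$ and reaches all helpers through $s$. Through $\eta_u$ it reaches all other nodes, except its own inputs if $u$ is an AND gate.

It remains to consider an AND gate $g$ and an input $c$ of $g$. We have $c\to g$. Suppose that $g\to y\to c$.
Then $y$ is a node, since the only other vertices that $g$ beats are $s$ and $\eta_g$, and $c$ beats both.
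If $y$ were an OR gate, then $g$ would be an input of $y$. Then $c$ would precede $y$, and so $c\to y$.
Thus $y$ is not an OR gate, and by item 2 it is an input of $c$.
Conversely, every input of $c$ precedes $g$ and is beaten by $g$. This proves the claim.

By the claim, only AND gates are ever removed.
By induction on the iterations, no true AND gate is removed: each of its inputs is beaten by an input that is a true leaf or a true AND gate.
Define the height of an AND gate $g$ as the maximum number of AND gates on a path ending in $g$.
A false AND gate of height $i$ has an input $c$ all of whose inputs are false leaves or false AND gates of smaller height.
By induction on $i$, these gates are gone after $i-1$ iterations, and so $g$ is gone after $i$ iterations.
In a $\Pi_{2j}$ formula, the root has height $j$.\qed
\end{proof}

\begin{theorem}\label{thm:uc}
Consider the co-winner model with a given order for breaking pairwise ties, and parameter $\ell$.
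For every fixed $j\geq1$, DCAV and DCDV for $\UC^j$ are W[$2j$]-complete, and CCAV and CCDV for $\UC^j$ are W[$2j+1$]-complete.
For $\UC^\infty$, all four problems are W[P]-complete.
\end{theorem}
\begin{proof}
Membership in W[P] follows by guessing the $\ell$ votes.
For finite $j$, note that $c\to d$ and $c\to e\to d$ are linear tests. Let $I_j(c)$ state that $c\in\UC^j$. Then $I_0(c)$ is true, and
\[
I_j(c)=I_{j-1}(c)\wedge\bigwedge_{d\neq c}\Big(\neg I_{j-1}(d)\vee(c\to d)\vee\bigvee_e\big(I_{j-1}(e)\wedge(c\to e\to d)\big)\Big).
\]
By induction, $I_j(c)$ is a $\Pi_{2j}$ formula of polynomial size over linear tests.
So $I_j(p)$ is a $\Sigma_{2j+1}$ formula and $\neg I_j(p)$ is a $\Sigma_{2j}$ formula. Theorem~\ref{thm:tests} gives the upper bounds.

For constructive hardness, take a quota instance whose $\Phi$ is a $\Pi_{2j}$ formula, or a circuit if $j=\infty$. Let $\Psi$ be its normal form. This does not duplicate the guards.
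Take the tournament of Lemma~\ref{lem:tour}.
Each leaf $\lambda$ of $\Psi$, feeding the gate $c$, becomes a switch with its own quota, the pair $(\lambda,c)$, and the threshold $1$. These pairs form a forest of stars.
Set $\mu(a,b)=2k$ for each fixed arc $a\to b$, and apply Lemma~\ref{lem:switch} with $\ell=k$.
Choose a tie-breaking order that opposes every switch.
By (a), no action changes a fixed arc, and a leaf beats its gate exactly when its switch is on.
So $p$ wins if and only if the switches that are on satisfy $\Psi$.

\noindent``$\Longrightarrow$'': If $X$ satisfies $\Phi$, then the action from (b) makes $p$ win.

\noindent``$\Longleftarrow$'': If $p$ wins, then the guards are on, and (c) gives a $k$-set satisfying $\Phi$.

For destructive hardness, let $\Phi$ be a $\Pi_{2j-1}$ formula, or a circuit if $j=\infty$.
By De Morgan's laws, write $\neg\Phi$ as a monotone circuit in the negated quotas. Add an AND root of fan-in one, and let $\Psi$ be the normal form. For finite $j$, this is a $\Pi_{2j}$ formula.
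Repeat the construction with the pairs $(c,\lambda)$, so that a leaf is true exactly when its switch is off.
If $X$ satisfies $\Phi$, then the action from (b) makes $\Psi$ false, and $p$ loses.
If $p$ loses, then $\Psi$ is false, so the guards are on, and (c) gives a $k$-set satisfying $\Phi$.\qed
\end{proof}

Next we show that the bound for candidate additions in Theorem~\ref{thm:borda} does not extend to all scoring rules, unless W[2]${}={}$W[3].
We identify a tuple $x\in U_1\times\dots\times U_\kappa$ over disjoint sets with the set of its entries.

\begin{lemma}\label{lem:box}
Let $U_1,\dots,U_\kappa$ be disjoint, and let $P(x)$ be a sum of terms $\pm[x\in Q]$ with boxes $Q$.
In FPT time with respect to $\kappa$, one can compute a list $\mathcal F$ of subsets of $\bigcup_iU_i$ and an integer $T\geq0$ such that every $x\in U_1\times\dots\times U_\kappa$ meets exactly $T+P(x)$ members of $\mathcal F$.
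\end{lemma}
\begin{proof}
For $Q=A_1\times\dots\times A_\kappa$, let $F(Q)=\bigcup_i(U_i\setminus A_i)$. Then $x$ meets $F(Q)$ if and only if $x\notin Q$.
For a term $-[x\in Q]$, list $F(Q)$. It contributes $1-[x\in Q]$.
For a term $+[x\in Q]$, list $F(Q')$ for the $2^\kappa-1$ boxes $Q'$ obtained by complementing at least one factor of $Q$. Together with $Q$, these boxes partition the product. So they contribute $2^\kappa-2+[x\in Q]$.
Let $T$ be the sum of the constants.\qed
\end{proof}

\begin{theorem}\label{thm:plur}
CCAC for plurality is W[3]-hard with respect to $\ell$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop}, it is W[3]-hard to decide whether a $k$-set $X\subseteq U$ satisfies a formula $\bigwedge_i\bigvee_j(X\cap A_{ij}=\emptyset)$.
Represent $X$ by a tuple $x$ over disjoint copies $U_1,\dots,U_k$ of $U$.
Each condition $X\cap A_{ij}=\emptyset$ is a box. That two given entries are copies of different elements is a union of $|U|$ boxes.
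So we have a list of conditions $P_i(x)\geq1$, where each $P_i$ is a sum of indicators of boxes.
Lemma~\ref{lem:box} turns each of them into ``$x$ meets more than $T_i$ members of $\mathcal F_i$''.
We add $k$ further conditions of this kind, with the lists $\{U_1\},\dots,\{U_k\}$ and the bound $0$. They force a set of size at most $k$ to be a tuple.

Let $C^*=U_1\cup\dots\cup U_k$ and $\ell=k$. Let $C$ consist of $p$ and one candidate $c_i$ for each condition.
For each $F\in\mathcal F_i$, create a vote that ranks the members of $F$ first and $c_i$ next.
With $N=1+\sum_i|\mathcal F_i|$, create $N$ votes with $p$ on top, and $N+T_i-|\mathcal F_i|$ further votes with $c_i$ on top.
Then $p$ always has $N$ points, and an added candidate has fewer.
The score of $c_i$ is $N+T_i$ minus the number of members of $\mathcal F_i$ that the added set meets.
So $p$ wins if and only if the added set satisfies all conditions.\qed
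\end{proof}

\begin{theorem}\label{thm:maj}
{\sc MaxCover} with respect to $k$, and DCAC for plurality with respect to $\ell$, are W[2](Maj)-complete.
\end{theorem}
\begin{proof}
We give a cycle of three reductions.

(1) \emph{From circuits to {\sc MaxCover}.}
Take a circuit with variable set $U$, constant depth $d$, and weft at most two. Put $r=3^d$.
Represent an assignment of weight $k$ by a tuple $x\in U^k$ with distinct entries.
Call a function of the assignment \emph{tame} if we can write it in FPT time as a sum of terms $\pm[x\in Q]$ with cells $Q$ of width $2r$.
The variable $u$ equals $\sum_i[x_i=u]$ and is tame.
An intersection of cells of width $2r$ is a cell of width $2r$. So tameness is preserved by products of boundedly many functions, by sums of polynomially many, and hence by small gates. As $d$ is constant, we nest these operations only boundedly often.

Consider a large gate with no large gate below it. Each of its inputs depends on at most $r$ variables, and is a multilinear integer polynomial in them with bounded coefficients.
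Its number of true inputs therefore has the form $\sum_Ia_I(x_I)$. Here $I$ ranges over the sets of at most $r$ coordinates, $x_I=(x_i)_{i\in I}$, and the values of $a_I$ are polynomially bounded.
Apply Lemma~\ref{lem:cells} with the $x_I$ as coordinates. The resulting cells have width $2r$ in $x$ and are disjoint. The value of the gate is the sum of the indicators of the cells whose label it accepts, so it is tame.

Since the weft is at most two, every input of every large gate is now tame, and so is the number of true inputs of such a gate.
The output depends on at most $r$ variables and large gates through small gates only. It is thus determined by tame functions $S_1,\dots,S_r$ with polynomially bounded values.
Add a coordinate $x_0=(s_1,\dots,s_r)$ that ranges over the polynomially many value vectors making the output true. If there is none, output a no-instance.
Otherwise, the circuit has a solution if and only if
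\[
P(x_0,x)=-\sum_{j=1}^r\big(S_j(x)-s_j\big)^2-\sum_{1\leq i<i'\leq k}[x_i=x_{i'}]
\]
is nonnegative somewhere. Expand $P$ into a sum of $N$ signed indicators of cells of width $2r$.

Now introduce a coordinate $z_I$, ranging over the possible values of $x_I$, for each nonempty $I\subseteq\{0,\dots,k\}$ with $|I|\leq2r$. In these coordinates every cell becomes a box.
For each $I$, each $i\in I$, and each value $u$, subtract $N+1$ times the indicator of the box ``$z_{\{i\}}=u$ and the $i$-entry of $z_I$ is not $u$''.
The new function is negative on inconsistent tuples and equals $P$ on consistent ones.
Let $U_1,\dots,U_\kappa$ be disjoint copies of the ranges of the $z_I$, and take $\mathcal F$ and $T$ from Lemma~\ref{lem:box}.
With $N'=|\mathcal F|+1$, append $N'$ copies of each $U_i$ to the list, and ask for at most $\kappa$ elements that meet $T+\kappa N'$ members.
A solution must meet every $U_i$, so it is a tuple. A tuple is a solution if and only if the new function is nonnegative on it.

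(2) \emph{From {\sc MaxCover} to DCAC.}
We may assume $1\leq T\leq|\mathcal F|$. Let $C=\{p,c\}$, $C^*=U$, and $\ell=k$.
For each $F\in\mathcal F$, create a vote that ranks the members of $F$ first and $p$ next.
Add $|\mathcal F|+1$ votes with $p$ on top and $2|\mathcal F|+1-T$ votes with $c$ on top.
No added candidate reaches the score of $p$, and $c$ reaches it if and only if the added set meets at least $T$ members of $\mathcal F$.

(3) \emph{From DCAC to circuits.}
Use a variable $y_c$ for each $c\in C^*$, and let $y_c$ be the constant $1$ for $c\in C$. Use also $\ell$ padding variables and a mark $y'_c$ for each candidate $c\neq p$. Ask for weight $\ell+1$.
Subcircuits of weft one state that exactly one mark is true and that $y'_c$ implies $y_c$.
A vote counts for the marked candidate if and only if $\neg(y'_c\wedge y_e)$ holds for all $c\neq p$ and all $e$ ranked above $c$.
It does not count for $p$ if and only if $y_e$ holds for some $e$ ranked above $p$.
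Each of these $2n$ statements has weft one. The marked candidate reaches the score of $p$ if and only if at least $n$ of them are true, which one majority gate tests.
Small gates join the parts into a circuit of weft two.\qed
\end{proof}

\section{Parameterized Complexity for Top-Truncated Votes}
Zhou et al.~\cite{ZWG} state W[2]-hardness of CCAC and CCDC for the three Borda variants and every $t\geq2$. We first supply the matching upper bound.

\begin{theorem}\label{thm:trunc}
For ${\tt Borda}_\uparrow$, ${\tt Borda}_\downarrow$, and ${\tt Borda}_{av}$ with top-truncated votes of any lengths, CCAV, CCDV, CCAC, and CCDC are in W[2] with respect to $\ell$.
\end{theorem}
\begin{proof}
Double all scores to make them integers. Vote control is then handled as in Theorem~\ref{thm:borda}.
In candidate control, whether a vote $v$ ranks a participant $c$ does not depend on the other participants.
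The score of $c$ from $v$ is an affine function of three counts: all participants, those ranked in $v$, and, if $c$ is ranked, those ranked above $c$.
Each count is affine in the indicator vector of the added or deleted candidates. So the argument of Theorem~\ref{thm:borda} applies again.\qed
\end{proof}

Short ballots make Borda vote control fixed-parameter tractable~\cite{ZWG}. Under instant runoff, vote control with short ballots is as hard as it can be for any rule with polynomial-time winner determination.
The \emph{margin of victory} problem asks whether replacing at most $\ell$ votes by other $t$-truncated votes can change the winner.

\begin{theorem}\label{thm:irv}
For every constant $t\geq2$ and instant runoff with $t$-truncated votes and a given tie-breaking order, CCAV, CCDV, DCAV, DCDV, and the margin of victory problem are W[P]-complete with respect to $\ell$.
\end{theorem}
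\begin{proof}
A solution is described by $O(\ell\log|\mathcal I|)$ bits, which gives membership.
For hardness, take a monotone circuit with $W\geq1$ wires and at least $k$ variables. By monotonicity, it accepts an assignment of weight $k$ if and only if it accepts one of weight at most $k$.
We may assume that $k$ is even, by conjoining a new variable and increasing $k$ if necessary.
Number the nodes $1,\dots,G$ so that each gate comes after its inputs and $G$ is the output.
A gate $g$ is true if at least $q_g\geq1$ of its inputs are true, where $q_g$ is $1$ or its fan-in. Put
\[
R=2k+1,\qquad E=2RW+k,\qquad B_g=4E(G+g).
\]

Each node $g$ has two candidates $g^+$ and $g^-$. A tie between them eliminates $g^+$.
For each wire from $f$ to $g$, create $2R$ votes $f^->g^+$.
Then add votes $g^->g^+$ until $g^-$ has $B_g$ first places.
Add votes $g^+>g^-$ until $g^+$ has $B_g$ first places if $g$ is a variable, and $B_g-(2q_g-1)R$ first places if $g$ is a gate.
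For each variable $u$, the multiset $V^*$ contains one vote that ranks only $u^+$.

Suppose that at most $k$ votes are removed and at most $k$ arbitrary new votes are inserted.
Only wire votes and new votes can move between different pairs.
So in every round, $g^+$ and $g^-$ have tallies within $E$ of $B_g$ as long as both remain. If only one remains, its tally is within $2E$ of $2B_g$.
We have $B_{g+1}-B_g=4E$ and $2B_1-B_G=8E$.
Hence round $g$ eliminates $g^+$ or $g^-$ for $g=1,\dots,G$, and the survivor of the pair $G$ wins the election.

Call $g$ \emph{true} if round $g$ eliminates $g^-$.
If a gate $g$ has $i$ true inputs, then in round $g$ the tally of $g^+$ minus that of $g^-$ is within $2k$ of $(2i-2q_g+1)R$.
Since $R>2k$, the gate is true if and only if $i\geq q_g$.
Thus $G^+$ wins if the true variables satisfy the circuit, and $G^-$ wins otherwise. In the unchanged election no variable is true, and $G^-$ wins.
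Let $p=G^+$ for constructive control and $p=G^-$ for destructive control, with $\ell=k$. For the margin of victory, let $\ell=k/2$.

\noindent``$\Longrightarrow$'': Let $X$ be a satisfying set of $k$ variables. A variable $u$ becomes true if we add the vote that ranks only $u^+$, or delete one vote $u^->u^+$. One replacement does the first for one variable and the second for another. In each problem, we can thus make all of $X$ true within the budget.

\noindent``$\Longleftarrow$'': In round $u$, the original votes give both candidates of a variable $u$ the same tally.
So $u$ is true only if a removed vote has $u^-$ first, or a new vote counts for $u^+$ in round $u$.
A removed vote accounts for at most one true variable. So does a new vote, since it then stays with $u^+$ through round $G$.
In each problem, the numbers of removed and new votes sum to at most $k$. Hence, if $G^+$ wins, a set of at most $k$ variables satisfies the circuit.\qed
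\end{proof}

\section{Conclusion}
We showed that the W[2]-hardness results for Borda control are optimal, and that control problems for standard rules are complete for W[P] and for every class W[$h$] with $h\geq2$.
The rules are therefore separated under parameterized reductions to the extent that these classes are distinct.
Theorem~\ref{thm:tests} gives a general upper bound: write the chair's goal in terms of linear tests and count the alternations.

Several questions remain.
We did not address which scoring rules have fixed-parameter tractable vote control, as asked in~\cite{ZWG}, although Theorem~\ref{thm:borda} shows that no such classification goes beyond W[2].
For CCAC under plurality we proved only W[3]-hardness.
Theorem~\ref{thm:maj} shows that {\sc MaxCover} lies in W[2] if and only if W[2](Maj)${}={}$W[2], but it does not decide this equality.
Finally, it would be interesting to find the exact classes of vote control for the Copeland and Schulze rules.

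\begin{thebibliography}{99}
\bibitem{ALW} Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA (2014). arXiv:1311.3054
\bibitem{BTT} Bartholdi, J., Tovey, C., Trick, M.: How hard is it to control an election? Mathematical and Computer Modelling (1992)
\bibitem{BU} Betzler, N., Uhlmann, J.: Parameterized complexity of candidate control in elections and related digraph problems. Theoretical Computer Science (2009)
\bibitem{BFS} Bl\"asius, T., Friedrich, T., Schirneck, M.: The parameterized complexity of dependency detection in relational databases. In: IPEC (2016)
\bibitem{BF} Brandt, F., Fischer, F.: Computational aspects of covering in dominance graphs. In: AAAI (2007)
\bibitem{CZ} Chen, J., Zhang, F.: On product covering in 3-tier supply chain models: Natural complete problems for W[3] and W[4]. Theoretical Computer Science (2006)
\bibitem{CLPS} Csar, T., Lackner, M., Pichler, R., Sallinger, E.: Winner determination in huge elections with MapReduce. In: AAAI (2017)
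\bibitem{DF} Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
\bibitem{EFRS} Erd\'elyi, G., Fellows, M.R., Rothe, J., Schend, L.: Control complexity in Bucklin and fallback voting: A theoretical analysis. J. Comput. Syst. Sci. (2015)
\bibitem{FFHMR} Fellows, M., Flum, J., Hermelin, D., M\"uller, M., Rosamond, F.: W-hierarchies defined by symmetric gates. Theory of Computing Systems 46, 311--339 (2010)
\bibitem{FG} Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)
\bibitem{HHR} Hemaspaandra, E., Hemaspaandra, L.A., Rothe, J.: Anyone but him: The complexity of precluding an alternative. Artificial Intelligence (2007)
\bibitem{Laslier} Laslier, J.F.: Tournament Solutions and Majority Voting. Springer (1997)
\bibitem{LFZL} Liu, H., Feng, H., Zhu, D., Luan, J.: Parameterized computational complexity of control problems in voting systems. Theoretical Computer Science (2009)
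\bibitem{LZ10} Liu, H., Zhu, D.: Parameterized complexity of control problems in Maximin election. Information Processing Letters (2010)
\bibitem{LZ13} Liu, H., Zhu, D.: Parameterized complexity of control by voter selection in Maximin, Copeland, Borda, Bucklin, and Approval election systems. Theoretical Computer Science (2013)
\bibitem{McG} McGarvey, D.C.: A theorem on the construction of voting paradoxes. Econometrica (1953)
\bibitem{ML} Menon, V., Larson, K.: Computational aspects of strategic behaviour in elections with top-truncated ballots. Autonomous Agents and Multi-Agent Systems (2017)
\bibitem{Miller} Miller, N.R.: A new solution set for tournaments and majority voting. American Journal of Political Science (1980)
\bibitem{NLZ} Nederlof, J., van Leeuwen, E.J., van der Zwaan, R.: Reducing a target interval to a few exact queries. In: MFCS (2012)
\bibitem{SF} Skowron, P., Faliszewski, P.: Approximating the MaxCover problem with bounded frequencies in FPT time. arXiv:1309.4405 (2013)
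\bibitem{VW} Vassilevska, V., Williams, R.: Finding, minimizing, and counting weighted subgraphs. In: STOC (2009)
\bibitem{Xia} Xia, L.: Computing the margin of victory for various voting rules. In: EC (2012)
\bibitem{ZWG} Zhou, A., Wang, F., Guo, J.: Controlling Borda elections by adding or deleting either votes or candidates: Complete and top-truncated votes. arXiv:2405.05062 (2024)
\end{thebibliography}

\end{document}
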